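# Norm Constraints and False Dominance under Strong Mixing: An Inverse Squared-Logarithmic Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note studies the sampling error of norm constrained portfolios under serial dependence. The returns of $d$ assets are stationary, lie in the unit $\ell_q$ ball, and have polynomially decaying strong mixing coefficients. Portfolios lie in the dual $\ell_p$ ball, $1\le p\le2$. The largest Wasserstein error of an empirical portfolio return distribution is shown to be at most of order $m\log\log T/\log^2T$, where $m=\min\{q,\log 4d\}$. A norm penalty with this multiplier bounds the size of all False Dominance errors of the second order. If $d\ge\log^3T$, the worst case Wasserstein error of every estimator is at least of order $\min\{1,m/\log^2T\}$, however large the mixing exponent. Thus the dimension-free Euclidean rate, which is $T^{-1/2}$ for independent data, becomes $(\log T)^{-2}$ up to a factor $\log\log T$. With $O(\log^2T)$ assets, False Dominance errors can have size $(\log T)^{-2}$ at the first order and $(\log T)^{-3}$ at the second.

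JEL Codes: C14, C58, G11.
MSC2020: 60G10, 60E15, 62P20.

Keywords: Stochastic dominance, $\ell_p$ regularization, Strong mixing, Max-sliced Wasserstein distance, Minimax rate, False dominance.

## 1 Introduction

A portfolio that stochastically dominates a benchmark in a sample may fail to do so in the population. Arvanitis [1] asks whether an $\ell_p$ penalty on the distance from the benchmark controls this False Dominance (FD) error at a fixed sample size $T$. For iid returns on $d$ assets he uses Wasserstein concentration, with a penalty of order at least $T^{-1/d}$. He leaves open the extension to strong mixing and the optimality of the bounds.

Portfolios involve only one-dimensional projections of the returns. The relevant metric is therefore the max-sliced Wasserstein distance [2], whose connection with norm penalties is studied in [3]. For iid data in a Euclidean unit ball, its empirical rate is $T^{-1/2}$ in every dimension [4]. Under absolute regularity, coupling transfers such bounds to dependent data, and polynomial mixing gives a polynomial rate [5], [6].

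For strong mixing, no dimension-free coupling is available [7]. Wasserstein bounds are known on the line [8] and in fixed dimension [9]; see also [10] for $\rho$-mixing. The multivariate rate $T^{-1/d}$ is uninformative once $d$ exceeds $\log T$. The empirical process theorems of [11] and [12] use bracketing numbers, which grow with $d$. Recent work includes maximal inequalities under geometric mixing [13] and median-of-means estimators [14]. I know of no earlier determination of the dimension-free max-sliced rate under polynomial strong mixing.

The present note determines it, up to a factor $\log\log T$, for bounded returns and $1\le p\le 2$. A norm constraint still removes the curse of dimensionality, but the worst case rate is only $(\log T)^{-2}$, multiplied by $\min\{q,\log4d\}$. The upper bound comes from conditioning on the past repeatedly, at increasing time scales. The lower bound comes from a stationary sequence of binary vectors whose past and future are almost independent in the strong mixing sense, although $T$ consecutive terms span only $O(\log^2T)$ dimensions.

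Section 2 sets out the framework. Section 3 proves the upper bound, constructs the sequence, derives the lower bounds, and discusses what remains open.

## 2 Dominance and sampling framework

Fix $1\le p\le2$ and $1/p+1/q=1$, and let $B_p,B_q$ be the corresponding unit balls of $\mathbb R^d$. The return process $(X_t)_{t\in\mathbb Z}$ is strictly stationary with marginal law $\mathbb P$. The empirical law of $X_1,\dots,X_T$ is $\mathbb P_T$. For $\sigma$-fields $\mathcal A,\mathcal B$, put
$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,F\in\mathcal B}|\Pr(E\cap F)-\Pr(E)\Pr(F)|,$$
and let $\alpha(n)=\alpha(\sigma(X_t:t\le0),\sigma(X_t:t\ge n))$. Fix $a>0$ and $A\ge1$. The process is *admissible* if
$$X_0\in B_q\ \text{ a.s.},\qquad \alpha(n)\le An^{-a}\quad(n\ge1).$$

Let $\mathcal U_1$ be the nondecreasing 1-Lipschitz utilities on $\mathbb R$, and $\mathcal U_2$ its concave members. Let $\mathcal V$ be the members of $\mathcal U_1$ whose derivative has total variation at most 2. This class contains $\mathcal U_2$ and the S-shaped members of $\mathcal U_1$. For a portfolio $\lambda$ and a nonrandom benchmark $\tau$, set
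$$D(u,\tau,\lambda,\mathbb Q)=\mathbb E_{\mathbb Q}\,[u(\lambda'x)-u(\tau'x)].$$
Then $\lambda$ dominates $\tau$ at order $i\in\{1,2\}$ under $\mathbb Q$ if $D\ge0$ on $\mathcal U_i$. The size of a failure of population dominance is
$$V_i(\lambda)=\sup_{u\in\mathcal U_i}\{-D(u,\tau,\lambda,\mathbb P)\}.$$
FD occurs when $\lambda$ dominates under $\mathbb P_T$ and $V_i(\lambda)>0$.

### 2.1 Regularization and the relevant distance

Let $\Lambda\ni\tau$ be compact and convex, and let $\Lambda_T$ consist of its members that dominate $\tau$ at order 2 under $\mathbb P_T$. For $u\in\mathcal U_2$, the regularized problem of [1] is
$$\max_{\lambda\in\Lambda_T}\ \mathbb E_{\mathbb P_T}u(\lambda'x)-\xi_T\|\lambda-\tau\|_p.\tag{1}$$
The max-sliced Wasserstein distance is
$$\overline{\mathcal W}_p(\mathbb Q,\mathbb Q')=\sup_{h\in B_p}\ \sup_{g\ 1\text{-Lipschitz}}\int g(h'x)\,d(\mathbb Q-\mathbb Q').$$
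It is the largest first Wasserstein distance between the two return distributions of a portfolio in $B_p$. Other norm bounds follow by scaling.

## 3 Results

Logarithms have base 2, and
$$L=\log T,\qquad m=\min\{q,\log 4d\}\ge2.$$
The positive constants $c,C$ depend only on $(a,A)$ and may change between occurrences.

Besides the Azuma, Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, three standard facts are used.

* **Jackson's theorem.** A 1-Lipschitz function of period 4 is uniformly within $C/k$ of a trigonometric polynomial of degree $k$.
* **Smoothness of $\ell_m$.** For $m\ge2$, the function $\Psi(\theta)=\frac12\|\theta\|_m^2$ satisfies $\Psi(\theta+z)\le\Psi(\theta)+\nabla\Psi(\theta)'z+\frac{m-1}2\|z\|_m^2$.
* **Covariance inequality** [15, Lemma 2.2]. If $U,V$ are bounded random elements of a separable Hilbert space, measurable for $\mathcal A,\mathcal B$ respectively, then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty$.

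Write $|\cdot|$ for Hilbert norms. Taking $U$ to be the direction of $\mathbb E[V|\mathcal A]-\mathbb EV$ gives
$$\mathbb E\big|\mathbb E[V|\mathcal A]-\mathbb EV\big|\le10\,\alpha(\mathcal A,\mathcal B)\|V\|_\infty.\tag{2}$$

### 3.1 Non-asymptotic bounds under strong mixing

**Proposition 1** (Concentration and False Dominance). *There is $C=C(a,A)$ such that the following hold for every admissible process, every benchmark $\tau$ and every $T\ge4$, with*
$$\xi_T=C\,\frac{m\log L}{L^2}.$$

1. *$\mathbb E\,\overline{\mathcal W}_p(\mathbb P_T,\mathbb P)\le\xi_T$.*
2. *With probability at least $1-CT^{-a}L^{6a+2}$, both $\overline{\mathcal W}_p(\mathbb P_T,\mathbb P)\le\xi_T$ and*
$$|D(u,\tau,\lambda,\mathbb P_T)-D(u,\tau,\lambda,\mathbb P)|\le\xi_T\|\lambda-\tau\|_p\quad\text{for all }\lambda\in\mathbb R^d,\ u\in\mathcal V.\tag{3}$$

*Proof.* The claims are trivial if $\xi_T\ge2$. We may thus assume that $T$ is large and $m\le L^2$.

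Using quantiles of $\tau'X_0$, partition $\mathbb R$ into $N\le3L^2$ cells $I_1,\dots,I_N$. Each cell is a point or an open interval of probability at most $L^{-2}$. Let $\mathcal F$ consist of the functions on $B_q$ of the form
$$f(x)=\sum_{e=1}^N\mathbb 1\{\tau'x\in I_e\}\,g_e(h'x),$$
where $h\in B_p$, each $g_e$ is 1-Lipschitz, and $g_e(0)=0$. Then $|f|\le1$. Put $\|\nu\|=\sup_{f\in\mathcal F}|\int f\,d\nu|$, so that $\overline{\mathcal W}_p(\mathbb Q,\mathbb Q')\le\|\mathbb Q-\mathbb Q'\|\le2$.

*Step 1: Hilbert space approximation.* For every integer $k\ge2$ there is a Borel map $\Phi$ from $B_q$ to a separable Hilbert space, with $|\Phi|\le2^{Ckm}$, such that all probability measures on $B_q$ satisfy
$$\|\mathbb Q-\mathbb Q'\|\le C/k+\sqrt N\,|\Phi(\mathbb Q)-\Phi(\mathbb Q')|,\qquad\Phi(\mathbb Q):=\int\Phi\,d\mathbb Q.\tag{4}$$

For a complex kernel $K$ on $B_p\times B_q$, let $\gamma(K)$ be the infimum of $\sup|v|\cdot\sup|w|$ over representations $K(h,x)=\langle v(h),w(x)\rangle$ with $w$ Borel. Direct sums and tensor products show that $\gamma$ is subadditive and submultiplicative. We first decompose
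$$h'x=\sum_{s\in\mathbb Z}K_s(h,x),\qquad|K_s|\le b_s:=2^{1-|s|},\qquad\gamma(K_s)\le G_s:=2^{m(|s|+1)}.\tag{5}$$

If $m=\log4d$, take $K_0=h'x$, for which $\gamma(K_0)\le\sqrt d$, and take the other terms to be zero. Otherwise $m=q<\infty$. For nonzero coordinates define integers $j_i,l_i\ge0$ by
$$2^{-j_i-1}<|h_i|^{p-1}\le2^{-j_i},\qquad2^{-l_i-1}<|x_i|\le2^{-l_i},$$
and let $K_s=\sum_ih_ix_i\mathbb 1\{l_i-j_i=s\}$. A term of this sum has modulus at most $b_s|h_i|^p$ if $s\ge0$. If $s<0$ it has modulus at most $b_s|x_i|^q$, since $(p-1)(q-1)=1$ and $q\ge2$. Further, $K_s$ is the inner product of the arrays
$$\big(h_i2^{j(q-2)/2}\mathbb 1\{j_i=j\}\big)_{i,j},\qquad\big(x_i2^{-j(q-2)/2}\mathbb 1\{l_i=j+s\}\big)_{i,j}.$$
Their squared norms are at most $\|h\|_p^p$ and $2^{(s+1)(q-2)}\|x\|_q^q$. This proves (5).

Let $|\omega|\le2k$. In $e^{\mathrm i\omega h'x}=\prod_se^{\mathrm i\omega K_s}$, drop the factors with $|s|>\lceil3\log k\rceil$, at a cost of $C/k^2$. Replace each remaining factor by the first $n_s=\lceil12kb_s+3\log k\rceil$ terms of its Taylor series. The error in that factor is at most $(2ekb_s/n_s)^{n_s}\le k^{-3}$, so the total error is at most $C/k^2$. The truncated factor has $\gamma\le(G_s/b_s)^{n_s}e^{2kb_s}$. Hence the product has
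$$\log\gamma\le Cm\sum_{|s|\le\lceil3\log k\rceil}(|s|+1)(kb_s+\log k)\le Ckm.$$
Write this product as $\langle v_\omega(h),w_\omega(x)\rangle$ with $|v_\omega|\le1$.

Extend each $g_e$ from $[-1,1]$ to period 4 by reflection. By Jackson's theorem it is within $C/k$ of a combination of the exponentials with $\omega=\pi l/2$, $|l|\le k$, whose coefficients are bounded by $C$. Thus (4) holds with $\Phi(x)=C\sqrt k\,(\mathbb 1\{\tau'x\in I_e\}w_\omega(x))_{e,\omega}$. From now on its range is viewed as a real Hilbert space.

*Step 2: martingale averages.* Let $Q_1,\dots,Q_n$ be random probability measures on $B_q$, adapted to a filtration $(\mathcal G_i)$, and let $Q_i'=\mathbb E[Q_i|\mathcal G_{i-1}]$. Then
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n(Q_i-Q_i')\Big\|\le Ct,\qquad t:=\Big(\frac{(m+N)\log2n}{n}\Big)^{1/4}.\tag{6}$$

Assume $t\le1$. Using independent auxiliary randomness, draw $Z_i$ from $Q_i$ and $Z_i'$ from $Q_i'$. Given $\mathcal G_{i-1}$ and the earlier draws, both have law $Q_i'$. By Jensen's inequality it suffices to bound $\mathbb E\sup_f|n^{-1}\sum_i(f(Z_i)-f(Z_i'))|$.

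Given $h\in B_p$, start at $\theta=0$ and proceed as follows. In round $i$ put $h^{(i)}=\nabla\Psi(\theta)$. If $(h^{(i)}-h)'z>t$ for some $z\in\{\pm Z_i,\pm Z_i'\}$, choose one such $z$ and replace $\theta$ by $\theta-tz/(4m)$.

Since $\|z\|_m\le2$, each update lowers $\Psi(\theta)-h'\theta$ by at least $t^2/(8m)$. This quantity starts at zero and is at least $-1/2$, because $h'\theta\le\|\theta\|_q\le\|\theta\|_m$. There are therefore at most $n_0=4m/t^2$ updates.

Call a *script* a specification of at most $n_0$ update rounds, with one of the four moves for each. There are at most $(4n+1)^{n_0}$ scripts. Each defines a predictable sequence $(h^{(i)})$ without reference to $h$.

Now extend the $g_e$ as constants beyond $\pm1$, and take a uniform $t$-net of the tuples $(g_e)$, of size $e^{CN/t}$. For a script and a net element, define $f_i$ as $f$ was defined, with $h^{(i)}$ in place of $h$. The variables $f_i(Z_i)-f_i(Z_i')$ are martingale differences bounded by 2. For each $f\in\mathcal F$, some such choice approximates $f(Z_i)-f(Z_i')$ within $4t$ in every round without an update. Azuma's inequality bounds the required expectation by
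$$4t+\frac{4n_0}n+C\sqrt{\frac{n_0\log(4n+1)+N/t}{n}}\le Ct.$$

*Step 3: repeated conditioning.* Put $M=2\lceil L^{16}\rceil$ and $J=\lfloor L/(2\log M)\rfloor$. Let $r_0=2^{Ckm}$ be the bound on $|\Phi|$, and set
$$r_{j+1}=10AM^{-aj}L^3r_j.$$
We construct random probability measures $Q^{(j)}$, each a function of $X_1,\dots,X_{M^j}$, with two properties:

* (i) $\mathbb E\|\mathbb P_{M^j}-Q^{(j)}\|\le jC'L^{-3}$, where $C'$ does not depend on $j$;
* (ii) $\Phi(Q^{(j)})$ is almost surely within distance $r_j$ of a nonrandom vector.

Start with the point mass $Q^{(0)}=\delta_{X_1}$. Given $Q^{(j)}$, let $Q_1,\dots,Q_M$ be its shifts to $M$ consecutive blocks of length $M^j$. Let $Q_i'$ be the conditional mean of $Q_i$ given blocks $1,\dots,i-2$, and put $\bar Q=M^{-1}\sum_iQ_i'$. Applying (6) separately to odd and even indices gives
$$\mathbb E\Big\|M^{-1}\sum_iQ_i-\bar Q\Big\|\le CL^{-3}.$$
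By (2) and (ii),
$$\mathbb E|\Phi(\bar Q)-\Phi(\mathbb EQ^{(j)})|\le10AM^{-aj}r_j=L^{-3}r_{j+1}.$$
Set $Q^{(j+1)}=\bar Q$ when $|\Phi(\bar Q)-\Phi(\mathbb EQ^{(j)})|\le r_{j+1}$, and $Q^{(j+1)}=\mathbb EQ^{(j)}$ otherwise. This ensures (ii). The second case has probability at most $L^{-3}$, so stationarity and the triangle inequality give (i).

Jensen's inequality and (i) also bound $\|\mathbb P-\mathbb EQ^{(J)}\|$ by $JC'L^{-3}$. With (4) and (ii), this yields
$$\mathbb E\|\mathbb P_{M^J}-\mathbb P\|\le CL^{-2}+C/k+2\sqrt N\,r_J.$$
As $J$ has order $L/\log L$,
$$\log r_J=Ckm+J\log(10AL^3)-\frac a2J(J-1)\log M\le Ckm-\frac{cL^2}{\log L}.$$
Choose $k=\lfloor c'L^2/(m\log L)\rfloor$ with $c'$ small enough that $\sqrt N r_J\le L^{-2}$. If $k<2$, the proposition is trivial for large $C$.

Since $M^J\le\sqrt T$, cutting a longer sample into blocks of length $M^J$ and a remainder gives
$$\mathbb E\|\mathbb P_n-\mathbb P\|\le Cm\log L/L^2\qquad\text{for all }n\ge T^{3/4}.\tag{7}$$
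This proves part 1.

*Step 4: the probability bound.* Cut the sample into $H=2\lceil L^6\rceil$ blocks of length $n=\lfloor T/H\rfloor$ and a remainder. Let $U_i\in[0,2]$ be the $\|\cdot\|$-distance from $\mathbb P$ of the empirical law of block $i$. Then $\|\mathbb P_T-\mathbb P\|\le H^{-1}\sum_iU_i+2H/T$, and (7) bounds $\mathbb EU_i$.

Let $U_i'$ be the conditional mean of $U_i$ given blocks $1,\dots,i-2$. By Azuma's inequality for odd and even indices, $H^{-1}\sum_i(U_i-U_i')$ exceeds $L^{-2}$ with probability at most $2e^{-cL^2}$. By (2) and Markov's inequality, $H^{-1}\sum_i(U_i'-\mathbb EU_i)$ exceeds $L^{-2}$ with probability at most $20L^2An^{-a}$. Therefore $\|\mathbb P_T-\mathbb P\|\le Cm\log L/L^2$ with the probability stated in part 2.

*Step 5: proportionality to the norm.* Write $\lambda=\tau+sh$ with $s>0$ and $\|h\|_p=1$. For $u\in\mathcal V$ and $|w|\le1$, put
$$\varphi(y,w)=\frac{u(y+sw)-u(y)}s=\int_0^wu'(y+sv)\,dv.$$
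The functions $g_e^+(w)=\sup_{y\in I_e}\varphi(y,w)$ and $g_e^-(w)=\inf_{y\in I_e}\varphi(y,w)$ are 1-Lipschitz and vanish at zero. They define $f^\pm\in\mathcal F$ with $f^-(x)\le\varphi(\tau'x,h'x)\le f^+(x)$.

The variation bound on $u'$ gives $\sum_e\sup_w(g_e^+-g_e^-)\le4$, and one-point cells contribute zero. Hence $\int(f^+-f^-)\,d\mathbb P\le4L^{-2}$. The left side of (3) is thus at most $s(\|\mathbb P_T-\mathbb P\|+4L^{-2})$. $\square$

Hilbert space approximations with norm exponential in $k$ are familiar from kernel learning [16], [17]. Step 2 combines the $p$-norm perceptron [18] with the sequential covering idea of [19], and a single conditioning is Gordin's device [20]. The new element is the iteration in Step 3. There the martingale errors add, while the mixing coefficients of all scales multiply.

On the event in part 2, any empirical inequality for a utility in $\mathcal V$ that holds with slack $\xi_T\|\lambda-\tau\|_p$ is valid in the population. Also,
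$$V_2(\lambda)\le\xi_T\|\lambda-\tau\|_p\qquad\text{for all }\lambda\in\Lambda_T.$$
Every $\lambda$ that dominates empirically at order 1 has $V_1(\lambda)\le\xi_T(\|\lambda\|_p+\|\tau\|_p)$. These inequalities bound the size of an FD error; they do not assert exact dominance. Finally, two applications of (3) show that a solution $\hat\lambda$ of (1) satisfies
$$\mathbb E_{\mathbb P}u(\hat\lambda'x)\ge\max_{\lambda\in\Lambda_T}\big\{\mathbb E_{\mathbb P}u(\lambda'x)-2\xi_T\|\lambda-\tau\|_p\big\}\ge\mathbb E_{\mathbb P}u(\tau'x).$$

### 3.2 A mixing sequence of small rank

The lower bounds rest on the following construction over the two-element field $\mathbb F_2$.

**Proposition 2** (Small Rank). *For each $a>0$ there are $C_1,T_0$ with the following property. For every $T\ge T_0$ and every finite-dimensional $\mathbb F_2$-vector space $\mathbb V$, there is a strictly stationary sequence $(Y_t)$ with uniform marginals on $\mathbb V$ such that:*

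1. *$\alpha(n)\le n^{-a}$ for all $n\ge1$.*
2. *There is a random element $\zeta$, whose law does not depend on $\mathbb V$, and a $\zeta$-measurable event of probability at least $1-2/T$. On this event $Y_1,\dots,Y_T$ are linear combinations of at most $C_1L^2$ vectors. Their number and the coefficients are determined by $\zeta$, and given $\zeta$ the vectors are independent and uniform on $\mathbb V$.*

*Proof. Step 1: construction.* Let $\Delta\ge2$ be an integer, to be chosen. Take iid positive integers $K_t$ with
$$\Pr(K_t>k)=(1-1/\Delta)^{(k-4\Delta)_+},$$
and independent fair bits $\beta_{t,i}$. The state is an infinite list $(y_1,y_2,\dots)$ of vectors in $\mathbb V$. At date $t$:

* with probability $T^{-2}$, *reset* the list to independent uniform vectors;
* output $Y_t=y_{K_t}+\sum_{i<K_t}\beta_{t,i}y_i$;
* delete $y_{K_t}$ and put $Y_t$ at the front.

The last two operations act by an invertible linear map on finitely many entries. The product uniform law is therefore invariant, and we take the stationary version.

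*Step 2: fresh outputs.* Consider the dates $t\ge1$ before the first reset. Call $t$ *fresh* if $K_t$ exceeds the number of earlier fresh dates. Let $\zeta$ record the first reset date, which dates are fresh, and $(K_t,\beta_t)$ at the other dates before the reset.

By induction, after $j$ fresh dates the first $j$ list entries are obtained from the $j$ fresh outputs by an invertible matrix determined by $\zeta$. So every output before the reset is a combination of the fresh outputs so far, with coefficients determined by $\zeta$.

Fix $\zeta$, and let $r$ be the total number of fresh dates. The pairs $(K_t,\beta_t)$ at those dates are conditionally independent and their bits remain fair. The $j$th fresh depth $k_j$ has the law of $K_1$ given $K_1\ge j$.

Run the same operations on the standard basis of the space $\mathbb S$ of finitely supported binary sequences. Denote the resulting fresh outputs by $w_1,\dots,w_r$, and let $S_j$ be the span of the first $j$. The $w_j$ are linearly independent. Given all depths and the earlier steps,
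$$w_j\text{ is uniform on a coset of a }(k_j-1)\text{-dimensional space containing }S_{j-1}.\tag{8}$$
The actual fresh outputs are $\Pi w_1,\dots,\Pi w_r$, where $\Pi:\mathbb S\to\mathbb V$ is the linear map given by the list at date zero. The map $\Pi$ is uniform and independent of $(\zeta,w_1,\dots,w_r)$. In particular, the fresh outputs are independent and uniform given $\zeta$.

*Step 3: avoiding a subspace.* In this step and the next, constants are absolute and probabilities are conditional on $\zeta$. For a fixed subspace $S\subset\mathbb S$ of dimension $l$, we claim that
$$\Pr(w_j\in S)\le2^{l-j+1},\qquad\text{and}\qquad\Pr(w_j\in S)\le\vartheta:=C2^{-c\Delta}\ \text{ if }l\le j+\Delta.\tag{9}$$
The first bound follows from (8). So does the second when $j\le\Delta$, because $k_j-1\ge4\Delta$.

Let $j>\Delta$. Call $i\in[j-\Delta,j-1]$ *deep* if $k_i>j+3\Delta$. These events are independent, each with probability at least $(1-1/\Delta)^{4\Delta+1}\ge2^{-9}$. Except with probability $e^{-c\Delta}$, there are at least $s=\lfloor\Delta/1024\rfloor$ deep indices.

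Condition on the depths and consider the first $s$ deep indices. At each of them, $S$ and the earlier deep vectors span at most $j+2\Delta$ dimensions. By (8), the new vector lies in that span with probability at most $2^{-\Delta}$. Except with probability $s2^{-\Delta}$, the image of $S_{j-1}$ in $\mathbb S/S$ thus has dimension at least $s$. In that case (8) bounds the conditional probability of $w_j\in S$ by $2^{-s}$. This proves (9).

*Step 4: correlation between past and future.* Identify $\mathbb V$ with $\mathbb F_2^\nu$, and let $W$ be the matrix with rows $w_1,\dots,w_r$. Expand a real function $\psi$ on $\mathbb V^r$ in characters, indexed by binary $\nu\times r$ matrices $\Theta$. Evaluated at $(\Pi w_j)_j$, the character with index $\Theta$ becomes the character of $\Pi$ with index $\Theta W$. This index is nonzero when $\Theta\ne0$. If $\tilde W$ is an independent copy of $W$, orthogonality gives
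$$\operatorname{Var}\big(\mathbb E[\psi(\Pi w_1,\dots,\Pi w_r)\mid\Pi]\big)=\sum_{\Theta,\tilde\Theta\ne0}\hat\psi(\Theta)\hat\psi(\tilde\Theta)\Pr(\Theta W=\tilde\Theta\tilde W).$$
Let $j(\Theta)$ be the index of the last nonzero column. The kernel on the right is symmetric. The inequality $2|xy|\le\kappa x^2+y^2/\kappa$, with $\kappa=2^{(j(\Theta)-j(\tilde\Theta))/2}$, bounds the sum by $\rho^2\operatorname{Var}\psi$, where
$$\rho^2=\max_{\Theta\ne0}\sum_{\tilde\Theta\ne0}2^{(j(\Theta)-j(\tilde\Theta))/2}\Pr(\Theta W=\tilde\Theta\tilde W).$$

Fix $\Theta$, put $j=j(\Theta)$, and choose a row $v$ of $\Theta$ with $v_j=1$. By (8), $vW$ has the law of $w_j$. For given $W,\tilde W$, at most one $\tilde\Theta$ solves $\Theta W=\tilde\Theta\tilde W$. If this solution has $j(\tilde\Theta)=l$, then $vW$ lies in the span $\tilde S_l$ of the first $l$ rows of $\tilde W$. The sum for this $\Theta$ is therefore at most
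$$\sum_{l=1}^r2^{(j-l)/2}\Pr(w_j\in\tilde S_l).$$
The terms with $|l-j|>\Delta$ total at most $C2^{-\Delta/2}$, using the first bound of (9) for $l<j$ and the bound 1 for $l>j$. Each other term is at most $\sqrt{2\vartheta}$, by the geometric mean of the two bounds in (9). Hence $\rho^2\le C2^{-c\Delta}$, uniformly in $\zeta$ and $\mathbb V$.

The indicator of an event $F\in\sigma(Y_t:t\ge1)$ is a function of $\zeta$, the fresh outputs, and the outputs from the reset onward. Fix the first and last of these, which are jointly independent of $\Pi$, apply the preceding bound, and average. Jensen's inequality gives $\operatorname{Var}(\Pr(F|\Pi))\le C2^{-c\Delta}$. Past and future are independent given $\Pi$, so $\alpha(1)\le C2^{-c\Delta}$.

*Step 5: choice of $\Delta$.* Take $\Delta=\lceil C(a)L\rceil$ so that $\alpha(1)\le T^{-3a}$. This proves part 1 for $n\le T^3$. For larger $n$, the resets give
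$$\alpha(n)\le(1-T^{-2})^n\le e^{-n^{1/3}}\le n^{-a}$$
when $T$ is large.

With probability at least $1-2/T$, there is no reset by date $T$ and $\max_{t\le T}K_t\le\lceil4\Delta+2\Delta\ln T\rceil\le C_1L^2$. The number of fresh dates up to $T$ cannot exceed this maximum. That number and the reset date are determined by $\zeta$, so Step 2 gives part 2. $\square$

The list dynamics is a variant of the finite-field move-to-front chain of Brown [21]. The estimate needed here concerns the entire past and future of its output.

### 3.3 Optimality of the bounds

**Proposition 3** (Lower Bounds). *For each $a>0$ there are $c,C_2,T_0$ with the following property. Let $1\le p\le 2$, $T\ge T_0$ and $d\ge C_2L^2$, and put*
$$\underline m=\min\Big\{q,\log\frac{4d}{C_2L^2}\Big\},\qquad\varepsilon_T=\min\{1,\underline m/L^2\}.$$

1. *There are an admissible process, depending on $T$, and a benchmark $\tau\in B_p$ for which the following holds with probability at least $1-3/T$. We have $\overline{\mathcal W}_p(\mathbb P_T,\mathbb P)\ge c\varepsilon_T$, and some nonnegative $\lambda\in B_p$ dominates $\tau$ under $\mathbb P_T$ at both orders, although*
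$$V_1(\lambda)\ge c\,\varepsilon_T,\qquad V_2(\lambda)\ge c\,\varepsilon_T^{3/2}.$$
2. *For every estimator $\hat{\mathbb P}$ based on $T$ observations, there is an admissible process under which $\overline{\mathcal W}_p(\hat{\mathbb P},\mathbb P)\ge c\varepsilon_T$ with probability at least $3/8$.*

*Proof.* Put $b=\lfloor\underline m\rfloor$ and $k=\max\{4,\lceil(C_1L^2+4)/b\rceil\}$. Then $k\le C/\varepsilon_T$, and $k2^b+1\le d$ for suitable $C_2$. Apply Proposition 2 to $\mathbb V=(\mathbb F_2^b)^k$, writing $Y_t=(Y_{t,1},\dots,Y_{t,k})$. Independently, let the $\omega_t$ be iid and uniform on the sign vectors in $\{\pm1\}^k$ with product one.

For $i\le k$ and $v\in\mathbb F_2^b$, let asset $(i,v)$ have return
$$\tfrac12(k2^b)^{-1/q}\,\omega_{t,i}\,(-1)^{v\cdot Y_{t,i}}.$$
For $\theta=(\theta_1,\dots,\theta_k)\in\mathbb V$, let $\lambda_\theta\in B_p$ put weight $k^{-1/p}$ on each asset $(i,\theta_i)$. Its return is $\eta$ times a sum of $k$ signs, where
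$$\eta=2^{-b/q}/(2k)\in[1/(4k),\,1/(2k)].$$
Given the whole sequence $Y$, these sign vectors are independent over time. Each is uniform subject to having product $(-1)^{\theta\cdot Y_t}$.

Let $F$ be the distribution function of $\eta$ times a sum of $k$ independent fair signs. Let $F_+$ be the same conditional on product one. For $\theta\neq0$, the population return of $\lambda_\theta$ has distribution $F$.

The benchmark is one unit of a further, independent asset with iid returns. Its distribution function is $G(z)=\min\{1,F_+(z)+L^{-4}\}$ for $z\ge-k\eta$, and zero below. Any remaining assets return zero. The return vector lies in $B_q$. Adjoining independent iid variables does not increase the mixing coefficients, so the process is admissible.

On the event of Proposition 2, some $\theta\ne0$ is orthogonal to all of $Y_1,\dots,Y_T$. Choose it as a function of $Y$, and put $\lambda=\lambda_\theta$. Given $Y$, the sample returns of $\lambda$ are iid with distribution $F_+$. They lie in the lattice $\eta(k+4\mathbb Z)$. The distance to this lattice is 1-Lipschitz and has mean $\eta$ under $F$. Hence
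$$\overline{\mathcal W}_p(\mathbb P_T,\mathbb P)\ge\eta,\qquad\int|F-F_+|\ge\eta.\tag{10}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of $\lambda$ and $\tau$ are within $L^{-4}/2$ of $F_+$ and $G$, except with probability $1/T$. The first is then at most the second wherever $z\ge-k\eta$ and $G(z)<1$. Where $G(z)=1$ the second equals one, and below $-k\eta$ both vanish. So $\lambda$ dominates empirically at order 1, and hence at order 2.

The distributions $F$ and $F_+$ have the same mean, and $\int|G-F_+|\le L^{-4}$. By (10),
$$V_1(\lambda)=\int(F-G)_+\ge\eta/2-L^{-4}\ge c\varepsilon_T.$$
For the second order, take $z=\eta(2l-k)$ with $1\le l\le k-1$. Two summations by parts give
$$\int_{-\infty}^z(F_+-F)=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\,2\eta\,(l-j)_+=(-1)^{k-l-1}\eta\,2^{1-k}\binom{k-2}{l-1}.$$
For one of $l=\lfloor k/2\rfloor$ and $l=\lfloor k/2\rfloor+1$, this is at most $-c\eta/\sqrt k$. The utility $u(y)=-(z-y)_+$ then yields $V_2(\lambda)\ge c\eta/\sqrt k-L^{-4}\ge c\varepsilon_T^{3/2}$. This proves part 1.

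For part 2, build one more market for each $\theta\ne0$, by applying Proposition 2 to the hyperplane $\theta^\perp$. In that market $\lambda_\theta$ has population distribution $F_+$. Its marginal law is therefore at distance at least $\eta$ from the original one.

Mix these markets uniformly over $\theta$, and condition on $\zeta$ in the event of Proposition 2. There are $r\le kb-4$ generating vectors. Under both the mixture and the original market, they are linearly independent except with probability at most $2^{r-kb+1}\le1/8$. Conditional on independence, both laws are uniform on independent $r$-tuples, by invariance under invertible linear maps.

The two laws of the sample are thus within $1/8+2/T\le1/4$ in total variation. An estimator with error below $\eta/2$ would distinguish them. Its probability of an error of at least $\eta/2$ is therefore at least $3/8$ in one of the markets. $\square$

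Encoding parities in functions of linear forms is a known source of computational hardness [22]. Here Proposition 2 makes it a statistical obstruction.

For $p=2$ we have $\underline m=m=2$. For general $p$, $\underline m\ge m/4$ when $d\ge L^3$ and $T$ is large. In either case Propositions 1 and 3 give
$$c\min\Big\{1,\frac m{\log^2T}\Big\}\ \le\ \inf_{\hat{\mathbb P}}\ \sup_{\text{admissible}}\ \mathbb E\,\overline{\mathcal W}_p(\hat{\mathbb P},\mathbb P)\ \le\ C\,\frac{m\log\log T}{\log^2T},\tag{11}$$
and the empirical law attains the upper bound.

The power $T^{-a}$ in Proposition 1 is also optimal when $\xi_T\le1/2$. Mark dates independently with probability $(2T)^{-1-a}$. Let one asset return 1 if there is a mark among the last $2T$ dates, and 0 otherwise. Then $\alpha(n)\le(2T)^{-a}\mathbb 1\{n<2T\}$ and the mean is at most $(2T)^{-a}$. Yet the whole sample consists of ones with probability at least $cT^{-a}$.

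### 3.4 Discussion

For portfolios of norm at most $R$ and an expected error $\varepsilon\le cR$, put $\kappa=mR/\varepsilon$. The condition $\log T\ge C\sqrt{\kappa\log\kappa}$ is sufficient. In the range of (11), $\log T\ge c\sqrt\kappa$ is necessary. In the iid Euclidean case, halving $R$ divides the required sample size by about four. Under strong mixing, $R$ enters the exponent, so the choice of norm bound matters far more for a worst case guarantee.

The slow rate is caused by the nonlinearity of the utilities. For $p=2$ and $a>1$, the covariance inequality shows that portfolio means converge uniformly at the rate $T^{-1/2}$ in every dimension. By Proposition 3, their lower partial moments of order one do not. The contraction principle, which compares the two for independent data, therefore has no dimension-free counterpart under polynomial strong mixing. The markets constructed here are worst cases, and they are not proposed as models of actual returns.

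Two gaps remain. The first is the factor $\log\log T$ in (11). The second concerns concave utilities alone. For $p=2$, the worst dimension-free FD error of the second order lies between $c(\log T)^{-3}$ and $C\log\log T\,(\log T)^{-2}$. This rules out every polynomial rate, but I have not determined the exact exponent.
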